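# Sup-norm Rates for Nonparametric IV Regression without Sup-norm Stability: The Minimax Exponent Depends on a Constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Christensen (2018) showed that a nonparametric instrumental variables (NPIV) regression function can be estimated almost as fast in sup-norm as in $L^2$-norm. Their proof adds an $L^\infty$ stability condition to the usual $L^2$ conditions. This paper finds the minimax rate when that condition is removed. We consider wavelet sieves, $p$-smooth functions of $d$ regressors, and bounded joint densities with uniform marginals. The lower bounds require the fixed constant that scales instrument strength to be small enough. First, the rates of Chen and Christensen become unattainable, even for one fixed and known design. Second, the minimax *exponent* is an explicit, strictly decreasing function of the constant in the $L^2$ conditions, although that constant does not affect the $L^2$ rate. Our bounds match for $p>d/2$ in mildly ill-posed problems and for all $p>0$ in severely ill-posed problems. Third, under a standard growth condition on the sieve dimension, the unmodified sieve estimator is slower still, and it can be inconsistent in sup-norm when $p\le d/2$. Fourth, even with $L^\infty$ stability, the $L^2$ conditions do not make the integrated square of the structural function root-$n$ estimable at any smoothness.

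## 1 Introduction

Uniform confidence bands and inference on nonlinear welfare measures require control of an estimated structural function at every point. Consider a random sample of size $n$ from the NPIV model

$$Y=h_0(X)+u,\qquad E[u\mid W]=0,\tag{1}$$

where $X\in[0,1]^d$ and $h_0$ has Hölder smoothness $p$. Let $Th=E[h(X)\mid W]$, and let $\varsigma$ be the degree of ill-posedness. Chen and Christensen (2018), henceforth CC, proved that series two-stage least squares (2SLS) estimates $\partial^\alpha h_0$ in sup-norm at the rates

$$(n/\log n)^{-\frac{p-|\alpha|}{2(p+\varsigma)+d}}\quad\text{(mildly ill-posed)},\qquad(\log n)^{-\frac{p-|\alpha|}{\varsigma}}\quad\text{(severely ill-posed)},\tag{2}$$

and they gave lower bounds of the same order. Relative to $L^2$ loss, uniform loss costs a logarithm in the first case and nothing in the second.

Most of the conditions that CC place on $T$ come from the $L^2$ theory: a bound on the sieve measure of ill-posedness, an adequate instrument sieve, $L^2$ stability and, for the lower bound, a link condition. One condition is their own. Their Assumption 4(iii), called $L^\infty$ stability, prevents the population 2SLS projection from inflating the sieve approximation error in sup-norm. It is natural to ask whether a better proof, or a better estimator, could dispense with it.

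We show that neither can, and we find the rate that replaces (2). The ill-posedness bound and the link condition each contain a multiplicative constant. Call their product $C$; it also serves as the $L^2$ stability constant. Let $\beta>0$ solve

$$(1-q4^{\beta})\sum_{i=1}^\infty\frac{4^{-\beta i}}{C^2-q^i}=1,\qquad q=\begin{cases}4^{-\varsigma}&\text{(mildly ill-posed)},\\0&\text{(severely ill-posed)}.\end{cases}\tag{3}$$

In the severe case $\beta=\frac12\log_2(1+C^{-2})$. In the mild case $0<\beta<\varsigma$ whenever $C$ exceeds $2^{-\varsigma}$, which is its smallest possible value. The minimax sup-norm rate is then

$$r_n=\begin{cases}(n/\log n)^{-\dfrac{p-|\alpha|}{2(p+\varsigma)+d\,\frac{p+\varsigma}{p+\beta}}}&\text{(mildly ill-posed)},\\[3ex](\log n)^{-\dfrac{p-|\alpha|}{\varsigma}\cdot\dfrac{p+\beta}{p+\beta+d/2}}&\text{(severely ill-posed)}.\end{cases}\tag{4}$$

This holds over the class defined in Section 3, which has a wavelet sieve, uniform marginals and a bounded joint density. The upper bound needs $p>d/2$ in the mild case. The lower bound holds for all $p>0$, provided the fixed constant that scales instrument strength is small enough.

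For every such $C$, (4) is slower than (2). The loss is a power of $n$ in the mild case. In the severe case the sup-norm and $L^2$ rates no longer coincide. Thus a constant that is normally absorbed into $O(\cdot)$ notation determines the exponent.

The reason is that the $L^2$ conditions cannot tell a spike from a function that is spread over the whole domain. They allow the effect of a spike on $E[Y\mid W]$ to be cancelled by small oscillations at finer scales, provided the $L^2$ norm of those oscillations grows by a factor $2^\beta$ per scale. Because the oscillations are spread out, the Hölder constraint lets this cancellation continue over many scales.

The construction gives two further results. In the least favorable design, ordinary series 2SLS misses even (4) for every deterministic sieve dimension that diverges and obeys a standard growth condition. In a variant that satisfies $L^\infty$ stability as well, $\int h_0^2$ is not root-$n$ estimable for any $p$. Table 1 illustrates the sup-norm results.

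| | Mild: exponent of $1/n$ | Severe: exponent of $1/\log n$ |
|---|---|---|
| With $L^\infty$ stability (CC) | $0.200$ | $1$ |
| Minimax without it, $C=1$ | $0.178$ | $5/7$ |
| Minimax without it, $C\to\infty$ | $0.167$ | $2/3$ |
| Series 2SLS as in Theorem 3.3, at best | $0.125$ | $1/2$ |

*Table 1. Sup-norm exponents for $d=p=\varsigma=2$ and $\alpha=0$.*

The sieve measure of ill-posedness and $L^2$ stability are due to Blundell, Chen and Kristensen (2007). Minimax $L^2$ rates were obtained by Hall and Horowitz (2005) and Chen and Reiss (2011), whose Gaussian reduced form we use. The latter paper also considers a reverse link condition, which CC do not impose and which our designs violate. The closest later work is Chen, Christensen and Kankanala (2025), which attains (2) adaptively but retains $L^\infty$ stability. Breunig and Johannes (2016) and Breunig and Chen (2022) obtain optimal rates for linear and quadratic functionals under extended link conditions. Seidman (1980) showed that least-squares projection can diverge in ill-posed problems, which concerns one method rather than all estimators. We know of no earlier result showing that (2) is unattainable under the $L^2$ conditions, or that their constants enter the minimax exponent.

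Section 2 defines the estimators. Section 3 states the sup-norm results, Section 4 treats the quadratic functional, and Section 5 concludes. Appendix A contains the construction and two lemmas. All proofs are in Appendix B.

## 2 Sieves and estimators

**Sieves.** We use the tensor-product wavelets of Cohen, Daubechies and Vial (1993) on $[0,1]^d$, with regularity $\gamma>p$ and coarsest level $j_0$. For $j\ge j_0$, let $V_j$ be the approximation space of dimension $2^{jd}$, let $\Pi_j$ be the orthogonal projection onto it, and let $\Delta_j=\Pi_{j+1}-\Pi_j$. Put $\Delta_{j_0-1}=\Pi_{j_0}$. Let $\mathcal B_j$ be the usual orthonormal basis of the range of $\Delta_j$. We define the Hölder ball through the equivalent wavelet norm:

$$B_\infty(p,L)=\{h:\ |\langle h,\psi\rangle|\le L2^{-j(p+d/2)}\text{ for all }j\ge j_0-1,\ \psi\in\mathcal B_j\}.$$

The instrument takes values in $[0,1]^{d_w}$. Let $b_1=1,b_2,\dots$ be the tensor cosine basis, which is orthonormal and uniformly bounded. Let $b^K=(b_1,\dots,b_K)'$, let $B_K$ be its span, and let $P_K$ be the orthogonal projection onto $B_K$. A sieve of dimension $J$ is always paired with $K=2J$ instruments.

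**Sieve NPIV estimator.** Let $J=2^{md}$ and let $\psi^J$ list the wavelet basis of $V_m$. We identify elements of $V_m$ with their coefficient vectors. Write $\mathbb E_n$ for the sample mean, and put $\widehat S=\mathbb E_n[b^K(W)\psi^J(X)']$ and $\widehat G=\mathbb E_n[b^K(W)b^K(W)']$. The series 2SLS estimator is

$$\widehat h_m=\widehat\Lambda\,\mathbb E_n[b^K(W)Y],\qquad\widehat\Lambda=(\widehat S'\widehat G^-\widehat S)^-\widehat S'\widehat G^-.$$

**Iterated estimator.** This variant is needed only when $d/2<p<d$. Split the sample into nearly equal folds numbered $0,\dots,s$, with fold means $\mathbb E_{n,k}$. Compute $\widehat\Lambda$ from fold $0$. Starting from $\widehat h^{(0)}=0$, set

$$\widehat h^{(k)}=\widehat h^{(k-1)}+\widehat\Lambda\,\mathbb E_{n,k}\big[b^K(W)\{Y-\widehat h^{(k-1)}(X)\}\big],\qquad k=1,\dots,s.$$

**Clipping.** For $h\in V_m$, $\operatorname{clip}(h)$ moves each level-$j$ coefficient to the nearest point of $[-L2^{-j(p+d/2)},L2^{-j(p+d/2)}]$. Our rate-optimal estimators use a larger sieve than CC and then clip. The idea of inverting at a fine level and then shrinking wavelet coefficients appears in Hoffmann and Reiss (2008).

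## 3 Optimal sup-norm convergence rates

**Notation.** The symbol $\|\cdot\|$ denotes the $L^2$, Euclidean or operator norm. Constants in $\lesssim$ and $\asymp$ depend only on the bases and the fixed parameters below. All $O_p$ statements are uniform over the model class. For a fixed $a>0$, put

$$\nu_j=a2^{-j\varsigma}\quad\text{(mild case)},\qquad\nu_j=a\exp(-\tfrac122^{j\varsigma})\quad\text{(severe case)}.$$

**Assumption 1.** (i) $X$ and $W$ are uniformly distributed and have a joint density bounded by $2$; (ii) $E[u^4\mid W]\le\bar\sigma^4$; and (iii) $h_0\in B_\infty(p,L)$.

**Assumption 2.** For all $j\ge j_0$, with $K=2\cdot2^{jd}$:

(i) $\|Th\|\ge\nu_j\|h\|$ for all $h\in V_j$;

(ii) $\|Th\|^2\le A^2\|\Pi_{j_0}h\|^2+C^2\sum_{l\ge j_0}\nu_l^2\|\Delta_lh\|^2$ for all $h\in L^2$;

(iii) $\|P_KTh\|\ge\frac12\|Th\|$ for all $h\in V_j$.

Let $\mathcal P_C$ be the set of laws satisfying (1) and Assumptions 1 and 2. Throughout, $L,\bar\sigma,\varsigma>0$, $A\ge1$ and $C>\nu_{j_0+1}/\nu_{j_0}$. Every $C\ge1$ is therefore allowed, and $C\nu_l>\nu_k$ whenever $j_0\le l<k$. In the mild case we also take $\varsigma>d/2$.

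**Discussion of Assumptions.** Let $\tau_J=\sup_{h\in V_j}\|h\|/\|Th\|$, with $J=2^{jd}$, be the sieve measure of ill-posedness. Assumption 2(i) says $\tau_J\le1/\nu_j$, which is how CC define the two regimes. Assumption 2(ii) is their Condition LB(iii) with the constant displayed. Assumption 2(iii) follows for large $j$ from their Assumption 4(i). Parts (i) and (ii) give

$$\tau_J\|T(h-\Pi_jh)\|\le C\|h-\Pi_jh\|\qquad\text{for all }h\in L^2,\tag{5}$$

which is their $L^2$ stability condition, Assumption 4(ii). It follows that $T$ is injective, since $Th=0$ implies $\|\Pi_jh\|\le C\|h-\Pi_jh\|\to0$. What we omit is their Assumption 4(iii):

$$\|Q_J(h_0-\Pi_jh_0)\|_\infty\le A'\|h_0-\Pi_jh_0\|_\infty,\qquad Q_Jh=\arg\min_{g\in V_j}\|P_KT(h-g)\|.\tag{6}$$

The restrictions on $C$ and $\varsigma$ cost almost nothing. Applying (i) and (ii) to one wavelet forces $C\ge\nu_{j_0+1}/\nu_{j_0}$. A bounded density makes $T$ Hilbert–Schmidt, and then (i) forces $\varsigma>d/2$ in the mild case.

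In the mild case, the left side of (3) decreases strictly from $\infty$ to $0$ as $\beta$ runs over $(0,\varsigma)$, and it decreases strictly in $C$. So the root is unique and decreasing in $C$. It tends to $\varsigma$ as $C\downarrow2^{-\varsigma}$. In both cases $\beta\to0$ as $C\to\infty$.

### 3.1 Upper bounds

The exponent $\beta$ enters through the following inequality. It measures how much better the coarse components of a sieve element are determined than its finest ones.

**Lemma 3.1.** *Let Assumption 2(i)(ii) hold. Then for all $j_0-1\le j<m$ and $h\in V_m$,*

$$\|\Delta_jh\|\lesssim2^{-\beta(m-j)}\nu_m^{-1}\|Th\|.$$

Assumption 2(i) alone gives this with $\beta=0$. Lemma A.1 shows that the root of (3) is the best possible exponent.

**Theorem 3.1.** *Define $\check h$ as follows.*

*(a) Mild case with $p>d/2$: take $2^m\asymp(n/\log n)^{1/(2(p+\varsigma))}$ and $\check h=\operatorname{clip}(\widehat h^{(s)})$ for a fixed integer $s\ge2p/(2p-d)$. If $p\ge d$, one may instead take $\check h=\operatorname{clip}(\widehat h_m)$.*

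*(b) Severe case with $p>0$: take the largest $m$ with $2^{m\varsigma}\le\frac12\log n$, and $\check h=\operatorname{clip}(\widehat h_m)$.*

*Then $\|\partial^\alpha\check h-\partial^\alpha h_0\|_\infty=O_p(r_n)$ uniformly over $\mathcal P_C$, for all $0\le|\alpha|<p$.*

These estimators use neither $T$ nor $C$. By Lemma A.2(3), series 2SLS attains the usual $L^2$ rates, $n^{-p/(2(p+\varsigma)+d)}$ and $(\log n)^{-p/\varsigma}$, on $\mathcal P_C$ for every $C$.

### 3.2 Lower bounds

**Theorem 3.2.** *There is $a_0>0$ such that for each $a\le a_0$ there is a continuous density $f^*$ of $(X,W)$ with the following properties. It takes values in $[\frac12,\frac32]$, satisfies Assumptions 1(i) and 2, and has $TV_j\subset B_K$ and $\tau_J\asymp1/\nu_j$. Let $\mathcal P_C(f^*)$ be the laws in $\mathcal P_C$ with this density. For all $0\le|\alpha|<p$ there is $c>0$ such that:*

*(1) With the infimum taken over all estimators, including those that use $f^*$,*

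$$\liminf_{n\to\infty}\ \inf_{\widehat g_n}\ \sup_{\mathbb P\in\mathcal P_C(f^*)}\mathbb P\big(\|\widehat g_n-\partial^\alpha h_0\|_\infty\ge cr_n\big)\ge\tfrac12.$$

*(2) For every sequence of estimators $\widehat g_n$, some fixed $\mathbb P\in\mathcal P_C(f^*)$ has*

$$\limsup_{n\to\infty}\mathbb P\big(\|\widehat g_n-\partial^\alpha h_0\|_\infty\ge cr_n\big)\ge\tfrac12.$$

Theorems 3.1 and 3.2 together show that (4) is the minimax rate, logarithmic factor included, for $p>d/2$ in the mild case and $p>0$ in the severe case. The bound on $a$ serves only to make the constructed kernel a density.

The laws used in the proof satisfy CC's Assumptions 1, 2 and 4(i)(ii) and their Condition LB. So Assumption 4(iii) cannot be deleted from their Corollary 3.1, even if the estimator is changed. By part (2), this remains true if the rate is required only for each fixed $h_0$.

**Remark 3.1.** If the $L^2$ conditions are assumed with unspecified constants, then no exponent larger than the one in (4) with $\beta=0$ can be guaranteed. For $h_0$ itself, this exponent is $p^2/\{(p+\varsigma)(2p+d)\}$ in the mild case and $2p^2/\{\varsigma(2p+d)\}$ in the severe case.

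**Remark 3.2.** The midpoint of a confidence band is an estimator. Hence, for $a\le a_0$, a band whose coverage over $\mathcal P_C$ is uniformly at least 90% cannot have width $o_p(r_n)$ uniformly.

### 3.3 The unmodified sieve estimator

**Theorem 3.3.** *Let $a\le a_0$. There are a fixed $\mathbb P\in\mathcal P_C(f^*)$ and $c>0$ such that, for every deterministic sequence $J=2^{md}\to\infty$ with $\tau_JJ\sqrt{(\log J)/n}\to0$,*

$$\liminf_{n\to\infty}\mathbb P\Big(\|\widehat h_m-h_0\|_\infty\ge c\sqrt J\,\big(J^{-p/d}+\tau_Jn^{-1/2}\big)\Big)\ge\tfrac12.$$

The growth condition is the one CC use for asymptotic normality. The bias is $\sqrt J$ times larger than their bound under (6). For $p\le d/2$, the estimator is inconsistent in sup-norm along every such sequence. For $p>d/2$, its rate is at best $n^{-(p-d/2)/(2(p+\varsigma))}$ in the mild case and $(\log n)^{-(p-d/2)/\varsigma}$ in the severe case. Both are slower than $r_n$.

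## 4 A quadratic functional under $L^\infty$ stability

Theorem C.1 of CC gives lower bounds for estimating $\|h_0\|^2=\int h_0^2$. The bound is $n^{-1/2}$ in the mild case with $p\ge\varsigma+d/4$, and $(\log n)^{-2p/\varsigma}$ in the severe case. We now ask whether these are attainable when (6) is restored.

Let $\mathcal P_C^\infty$ consist of the laws in $\mathcal P_C$ for which (6) holds for every $j$ and for every bounded function in place of $h_0$. Put

$$r_n^*=n^{-\frac{p+\beta}{2(p+\varsigma)}}\quad\text{(mild case)},\qquad r_n^*=(\log n)^{-\frac{p+\beta}{\varsigma}}\quad\text{(severe case)}.$$

**Theorem 4.1.** *(1) Let $a\le a_0$ and let $A'$ be sufficiently large. For every $p>0$ there is $c>0$ such that*

$$\liminf_{n\to\infty}\ \inf_{\widehat g_n}\ \sup_{\mathbb P\in\mathcal P_C^\infty}\mathbb P\big(\big|\widehat g_n-\|h_0\|^2\big|\ge cr_n^*\big)\ge\tfrac14.$$

*(2) In the mild case, let $p\ge d+\beta$ and $2^m\asymp n^{1/(2(p+\varsigma))}$. In the severe case, let $p>\beta$ and take $m$ as in Theorem 3.1(b). Then $\|\widehat h_m\|^2-\|h_0\|^2=O_p(r_n^*)$ uniformly over $\mathcal P_C$.*

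Since $\beta<\varsigma$, the mild rate is slower than $n^{-1/2}$ at every smoothness. The severe rate is slower than CC's bound when $p>\beta$. The alternatives in the proof also lie in the Sobolev ball that CC use for this problem. So a root-$n$ result needs a further restriction on $T$, such as Assumption 4 of Breunig and Chen (2022).

## 5 Conclusion

The near equality of sup-norm and $L^2$ rates in NPIV regression does not follow from the $L^2$ conditions. Under those conditions alone, the sup-norm rate depends on a further index $\beta$, which is determined by their constant. A plug-in estimator of a quadratic functional is governed by the same index, even under $L^\infty$ stability.

The least favorable designs are built for the purpose, and we do not claim that familiar parametric first stages behave in this way. We have not treated spline sieves. For mildly ill-posed models with $p\le d/2$ we have only the lower bound.

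## References

Blundell, R., X. Chen and D. Kristensen (2007). Semi-nonparametric IV estimation of shape-invariant Engel curves. *Econometrica* 75, 1613–1669.

Breunig, C. and X. Chen (2022). Simple adaptive estimation of quadratic functionals in nonparametric IV models. arXiv:2101.12282.

Breunig, C. and J. Johannes (2016). Adaptive estimation of functionals in nonparametric instrumental regression. *Econometric Theory* 32, 612–654.

Chen, X. and T. M. Christensen (2018). Optimal sup-norm rates and uniform inference on nonlinear functionals of nonparametric IV regression. *Quantitative Economics* 9, 39–84. arXiv:1508.03365.

Chen, X., T. M. Christensen and S. Kankanala (2025). Adaptive estimation and uniform confidence bands for nonparametric structural functions and elasticities. *Review of Economic Studies* 92. arXiv:2107.11869.

Chen, X. and M. Reiss (2011). On rate optimality for ill-posed inverse problems in econometrics. *Econometric Theory* 27, 497–521.

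Chernozhukov, V., D. Chetverikov and K. Kato (2015). Comparison and anti-concentration bounds for maxima of Gaussian random vectors. *Probability Theory and Related Fields* 162, 47–70.

Cohen, A., I. Daubechies and P. Vial (1993). Wavelets on the interval and fast wavelet transforms. *Applied and Computational Harmonic Analysis* 1, 54–81.

Hall, P. and J. L. Horowitz (2005). Nonparametric methods for inference in the presence of instrumental variables. *Annals of Statistics* 33, 2904–2929.

Hoffmann, M. and M. Reiss (2008). Nonlinear estimation for linear inverse problems with error in the operator. *Annals of Statistics* 36, 310–336.

Seidman, T. I. (1980). Nonconvergence results for the application of least-squares estimation to ill-posed problems. *Journal of Optimization Theory and Applications* 30, 535–547.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics* 12, 389–434.

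## Appendix A Additional lemmas

Call $\psi\in\mathcal B_j$ *interior* if it is a product of $d$ interior mother wavelets. For large $j$ there are $\asymp2^{jd}$ of these. We use two standard bounds, valid for $|\alpha|<p$:

$$\sup_x\sum_{\psi\in\mathcal B_j}|\partial^\alpha\psi(x)|\lesssim2^{j(|\alpha|+d/2)},\tag{7}$$

$$\|\partial^\alpha h\|_\infty\gtrsim2^{j(|\alpha|+d/2)}|\langle h,\psi\rangle|\qquad\text{for interior }\psi\in\mathcal B_j.\tag{8}$$

The first follows from bounded overlap of supports. The second follows from the vanishing moments by integration by parts.

### A.1 The least favorable designs

Fix $\kappa\in(0,d/2)$, with $\kappa<\varsigma-d/2$ in the mild case, and let $N_j=\lceil2^{\kappa j}\rceil$. Choose $j_1\ge j_0$ so large that, for all $l\ge j_1$:

- $\mathcal B_l$ has at least $N_l$ interior elements;
- $\sum_{j=j_1}^lN_j\le2^{ld-1}$;
- in the severe case, $\nu_{l+1}^2/\nu_l^2\le C^24^{-\beta(l+1)}$.

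None of these choices depends on $a$.

A *chain* is an index $\omega=(j,i)$ with $j\ge j_1$ and $1\le i\le N_j$. For each $l\ge j$ we give it a unit vector $e_{\omega,l}$ in the range of $\Delta_l$, as follows.

- The *heads* $e_{\omega,j}$ are distinct interior wavelets.
- At level $l$, select $2^{ld-1}$ elements of $\mathcal B_l$ that are not heads, and transform them by a normalized Hadamard matrix. Give a different one of the resulting functions to each chain with $j<l$. We call these vectors *flat*.

The $e_{\omega,l}$ are orthonormal. The wavelet coefficients of a flat vector are at most $\sqrt2\,2^{-ld/2}$ in modulus, so its sup-norm is $O(1)$ by (7).

Put $t_l=\nu_l2^{\beta l}$ and $R_k=\sum_{l\ge k}t_l^2$. In both regimes $R_k\asymp t_k^2$. For $\omega=(j,i)$ and $m>j$, define

$$v_\omega=\sum_{l\ge j}t_le_{\omega,l},\qquad g_{\omega,m}=\sum_{j\le l<m}2^{-\beta(m-l)}e_{\omega,l}\in V_m.$$

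Let $\Omega$ be either the set of all chains or the single chain $\{(j_1,1)\}$. Let $\Theta$ be the orthogonal projection onto the closed span of $\{v_\omega:\omega\in\Omega\}$. Let $D$ be the operator that multiplies constants by $1$, mean-zero elements of $V_{j_0}$ by $\nu_{j_0}$, and the range of $\Delta_l$ by $C\nu_l$ for $l\ge j_0$.

**Lemma A.1.** *There is $a_0\in(0,1]$ such that, for $a\le a_0$ and either choice of $\Omega$, there is a continuous density with uniform marginals and values in $[\frac12,\frac32]$ for which:*

*(1) $\|Th\|=\|(I-\Theta)Dh\|$ for all $h$, and $TV_j\subset B_K$ with $K=2\cdot2^{jd}$;*

*(2) Assumption 2 holds;*

*(3) $\|Tg_{\omega,m}\|\lesssim\nu_m$ uniformly in $\omega\in\Omega$ and $m$, and $\tau_J\asymp1/\nu_m$ for $J=2^{md}$.*

Given such a density, let $\mathbb P_h$ be the law under which $Y=Th(W)+\frac12\bar\sigma Z$, where $Z\sim N(0,1)$ is independent of $(X,W)$. Then (1) holds with $h_0=h$. For a sufficiently small $L'\le L$, every $h\in B_\infty(p,L')$ has $\|h\|_\infty$ small enough for Assumption 1(ii), so $\mathbb P_h\in\mathcal P_C$. The Kullback–Leibler divergence between $n$-samples is

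$$\mathrm{KL}(\mathbb P_h^n,\mathbb P_{h'}^n)=2n\|T(h-h')\|^2/\bar\sigma^2.\tag{9}$$

### A.2 Sampling error

Let $J=2^{md}$, $S=E[\widehat S]$, $M=(S'S)^{-1/2}$ and $U=SM$. Since $\|Sh\|=\|P_KTh\|$ for $h\in V_m$, we have $\|M\|\le2/\nu_m$. The matrix $U$ has orthonormal columns. For nonzero $g\in V_m$, put $\sigma(g)=\|Mg\|$ and let $\ell_g$ be the unit vector $UMg/\sigma(g)$. Also define

$$\xi=\mathbb E_n[b^K(W)\{Y-\Pi_mh_0(X)\}],\qquad\bar\xi=E\xi,$$

$$\zeta(h)=(\mathbb E_n-E)[b^K(W)\{Y-h(X)\}],\qquad\eta_n=\nu_m^{-1}\sqrt{J(\log J)/n}.$$

**Lemma A.2.** *The following hold uniformly over $\mathcal P_C$.*

*(1) $\|\bar\xi\|\lesssim\nu_m2^{-mp}$ and $\sigma(g)\lesssim\nu_m^{-1}\sum_{l<m}2^{-\beta(m-l)}\|\Delta_lg\|$.*

*(2) For nonrandom $h\in V_m$ and a nonrandom unit vector $\ell$, $E[(\ell'\zeta(h))^2]\lesssim(1+\|h\|)^2/n$. If $J\log J\lesssim\sqrt n$, then for any $J$ such vectors,*

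$$E\max_{i\le J}|\ell_i'\zeta(h)|\lesssim(1+\|h\|)\sqrt{(\log J)/n}.$$

*(3) Let $\eta_n\to0$. Then $\|\widehat S-S\|=O_p(\nu_m\eta_n)$. With probability tending to one, $\widehat\Lambda\widehat S=I$ and $\widehat\Lambda=M(U'+\mathcal E)$, where $\|\mathcal E\|=O_p(\eta_n)$. Consequently $\|\widehat h_m-h_0\|=O_p(2^{-mp}+\nu_m^{-1}\sqrt{J/n})$ and, uniformly in $g\in V_m$,*

$$\langle g,\widehat h_m-h_0\rangle=\sigma(g)\Big\{\ell_g'\xi+O_p\big(\eta_n\nu_m2^{-mp}+\eta_n\sqrt{J/n}\big)\Big\}.\tag{10}$$

## Appendix B Proofs

### B.1 Proofs for Appendix A

**Proof of Lemma A.1.** In this proof all chains belong to $\Omega$.

*Step 1: A frame for the range of $I-\Theta$.* For $\omega=(j,i)$ and $k\ge j$, define the unit vectors

$$\bar v_{\omega,k}=R_k^{-1/2}\sum_{l\ge k}t_le_{\omega,l},\qquad z_{\omega,k}=R_k^{-1/2}\big(R_{k+1}^{1/2}e_{\omega,k}-t_k\bar v_{\omega,k+1}\big).$$

This is the classical Helmert transformation. The pair $(\bar v_{\omega,k},z_{\omega,k})$ is an orthonormal basis of the span of $(e_{\omega,k},\bar v_{\omega,k+1})$. For any $h$ we have $\langle h,\bar v_{\omega,k}\rangle\to0$, so telescoping gives

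$$\sum_{k\ge j}\langle h,z_{\omega,k}\rangle^2=\sum_{k\ge j}\langle h,e_{\omega,k}\rangle^2-\langle h,\bar v_{\omega,j}\rangle^2.$$

For $l\ge j_0$, let $F_l$ be the projection onto the span of the chain vectors at level $l$. Let $\mathcal Z_l$ list the functions $z_{\omega,l}$ and the functions $(I-F_l)\psi$ for $\psi\in\mathcal B_l$. This list has at most $2\#\mathcal B_l$ entries, all orthogonal to $V_l$. Let $\mathcal Z_{j_0-1}$ be an orthonormal basis of the mean-zero part of $V_{j_0}$.

Put $z_1=1$, and enumerate the lists in order of level as $z_2,z_3,\dots$. By the last display,

$$\sum_{r\ge1}\langle h,z_r\rangle^2=\|h\|^2-\|\Theta h\|^2=\|(I-\Theta)h\|^2.\tag{11}$$

*Step 2: The density.* Define

$$f(x,w)=1+\sum_{r\ge2}(Dz_r)(x)\,b_r(w).$$

There are $O(2^{\kappa l})$ chains at level $l$. The coefficients of $z_{\omega,l}$ on the chain vectors are at most one in modulus, and the vectors $e_{\omega,k}$ with $k>l$ are flat. Hence

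$$\|Dz_{\omega,l}\|_\infty\lesssim\nu_l2^{ld/2}+\sum_{k>l}\nu_k\lesssim\nu_l2^{ld/2}.$$

If $\psi\in\mathcal B_l$ is the head of a chain, then $(I-F_l)\psi=0$. Otherwise only flat vectors contribute to $F_l\psi$, and $\|F_l\psi\|_\infty\lesssim2^{\kappa l-ld/2}$. Together with (7), these bounds give

$$\sup_x\sum_{z\in\mathcal Z_l}|Dz(x)|\lesssim\nu_l2^{l(d/2+\kappa)},$$

with a constant that does not depend on $a$. By the choice of $\kappa$, the sum over $l$ converges and is $O(a)$. The coarse list also contributes $O(a)$. For small $a$, therefore, $f$ is continuous with values in $[\frac12,\frac32]$. Its marginals are uniform, because $Dz_r$ and $b_r$ have mean zero for $r\ge2$.

It follows that $Th=\sum_{r\ge1}\langle Dh,z_r\rangle b_r$, and (11) gives the norm identity in (1). If $h\in V_j$, only $z_1$ and the lists $\mathcal Z_l$ with $l<j$ contribute. These have at most $2\cdot2^{jd}$ entries in total. This proves (1), which implies Assumption 2(ii)(iii).

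*Step 3: Assumption 2(i).* Let $\mathcal H_\omega$ be the closed span of the vectors of chain $\omega$, and let $\mathcal H_0$ be the orthogonal complement of all the $\mathcal H_\omega$. These spaces are mutually orthogonal and invariant under $D$, $\Theta$ and $\Pi_k$. It suffices to prove $\|Th\|\ge\nu_k\|h\|$ on the intersection of each with $V_k$.

On $\mathcal H_0\cap V_k$ we have $\|Th\|=\|Dh\|\ge\nu_k\|h\|$.

Now let $\omega=(j,i)$, $k>j$ and $h=\sum_{j\le l<k}x_le_{\omega,l}$. With all sums over $j\le l<k$,

$$\|Th\|^2-\nu_k^2\|h\|^2=\sum_l(C^2\nu_l^2-\nu_k^2)x_l^2-R_j^{-1}\Big(\sum_lC\nu_lt_lx_l\Big)^2.$$

By Cauchy–Schwarz, this is nonnegative if $\sum_lC^2\nu_l^2t_l^2/(C^2\nu_l^2-\nu_k^2)\le R_j$. After subtracting $\sum_lt_l^2$ and dividing by $t_k^2$, the condition reads

$$\sum_{j\le l<k}\frac{4^{-\beta(k-l)}}{C^2-\nu_k^2/\nu_l^2}\le\frac{R_k}{t_k^2}.\tag{12}$$

In the mild case $\nu_k^2/\nu_l^2=q^{k-l}$ and $R_k/t_k^2=1/(1-q4^\beta)$. The left side is a partial sum of the series in (3), so (12) holds.

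In the severe case $4^\beta-1=C^{-2}$. The left side is then at most

$$\frac{C^2(1-4^{-\beta(k-j)})}{C^2-\nu_k^2/\nu_{k-1}^2},$$

which is at most $1$ by the choice of $j_1$. The right side is at least $1$. This proves (2).

*Step 4: Nearly null functions.* We have $Dg_{\omega,m}=C2^{-\beta m}\Pi_mv_\omega$ and $(I-\Theta)v_\omega=0$. Therefore

$$\|Tg_{\omega,m}\|\le C2^{-\beta m}\|v_\omega-\Pi_mv_\omega\|=C2^{-\beta m}R_m^{1/2}\lesssim\nu_m.$$

Since $\|g_{\omega,m}\|\ge2^{-\beta}$, this also gives $\tau_J\gtrsim1/\nu_m$ for $m>j_1$. For the finitely many smaller $m$, use $\tau_J\ge1$. This proves (3). ∎

**Proof of Lemma A.2.** For (1), Assumption 2(ii) gives

$$\|\bar\xi\|\le\|T(h_0-\Pi_mh_0)\|\le C\nu_m\|h_0-\Pi_mh_0\|\lesssim\nu_m2^{-mp}.$$

Also $\sigma(g)=\sup_{h\in V_m}\langle g,h\rangle/\|P_KTh\|$. Bound the numerator by $\sum_l\|\Delta_lg\|\|\Delta_lh\|$, and apply Lemma 3.1 and Assumption 2(iii).

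For (2), the bounded density gives $E[\{Y-h(X)\}^2\mid W]\lesssim(1+\|h\|)^2$, which proves the variance bound. Lemma 8 of Chernozhukov, Chetverikov and Kato (2015) states that independent random vectors $Z_1,\dots,Z_n\in\mathbb R^J$, with $J\ge2$, satisfy

$$E\max_k\Big|\sum_i(Z_{ik}-EZ_{ik})\Big|\lesssim\Big(\log J\,\max_k\sum_iEZ_{ik}^2\Big)^{1/2}+\big(E\max_{i,k}Z_{ik}^2\big)^{1/2}\log J.$$

Here $|\ell'b^K|\lesssim\sqrt J$, $\|h\|_\infty\lesssim\sqrt J\|h\|$ and $E\max_iu_i^2\lesssim\sqrt n$. After division by $n$, the second term is at most a constant times $(1+\|h\|)\sqrt J(n^{1/4}+\sqrt J)(\log J)/n$. This has the claimed order when $J\log J\lesssim\sqrt n$.

For (3), both basis vectors have Euclidean norm $O(\sqrt J)$. The matrix Bernstein inequality (Tropp 2012), in the form of Lemma F.7 of CC, then gives

$$\|\widehat S-S\|+\|\widehat G-I\|=O_p\big(\sqrt{J(\log J)/n}\big).$$

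So $\widehat U=\widehat SM$ satisfies $\|\widehat U-U\|=O_p(\eta_n)$. Since $U'U=I$, with probability tending to one all inverses exist and

$$\widehat\Lambda=M(\widehat U'\widehat G^{-1}\widehat U)^{-1}\widehat U'\widehat G^{-1}=M(U'+\mathcal E),\qquad\|\mathcal E\|=O_p(\eta_n).$$

The remaining claims follow from $\widehat h_m-\Pi_mh_0=\widehat\Lambda\xi$ and $\|\xi\|=O_p(\nu_m2^{-mp}+\sqrt{J/n})$. ∎

### B.2 Proofs for Section 3.1

**Proof of Lemma 3.1.** Write $\varepsilon=\|Th\|$.

*Mild case, Step 1: A system of linear inequalities.* Work in $V_m$. Let $\bar D=A\Pi_{j_0}+C\sum_{j_0\le l<m}\nu_l\Delta_l$. Define the self-adjoint operator $H$ on $V_m$ by $\langle g,Hg\rangle=\|T\bar D^{-1}g\|^2$. Assumption 2(ii) gives $0\le H\le I$.

Put $v=\bar Dh$, $y=(I-H)^{1/2}v$ and $y_l=\|\Delta_ly\|$. Since $(1-\sqrt{1-x})^2\le x$ on $[0,1]$,

$$\|v\|^2=\|y\|^2+\varepsilon^2,\qquad\|v-y\|\le\varepsilon.\tag{13}$$

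Fix $j_0<k\le m$ and let

$$g=\Pi_{j_0}y+\sum_{j_0\le l<k}\frac{\Delta_ly}{1-q^{k-l}/C^2}\in V_k.$$

Assumption 2(i) gives $\langle g,Hg\rangle\ge\sum_{j_0\le l<k}C^{-2}q^{k-l}\|\Delta_lg\|^2$. Hence $\langle g,(I-H)g\rangle\le\langle g,y\rangle$. It follows that

$$\langle g,y\rangle=\langle(I-H)^{1/2}g,v\rangle\le\langle g,y\rangle^{1/2}\|v\|,$$

so $\langle g,y\rangle\le\|y\|^2+\varepsilon^2$. Subtract $\|\Pi_ky\|^2$ and write $w_i=q^i/(C^2-q^i)$. We obtain

$$\sum_{j_0\le l<k}w_{k-l}y_l^2\le\sum_{k\le l<m}y_l^2+\varepsilon^2.\tag{14}$$

*Mild case, Step 2: Summation.* Fix $j_0\le j<m$. We claim that for every $k>j$,

$$\sum_{j\le l<\min(k,m)}w_{k-l}y_l^2\le\sum_{k\le l<m}y_l^2+q^{(k-m)_+}\varepsilon^2.$$

For $k\le m$ this follows from (14). For $k>m$ it follows from (14) at $k=m$, because $w_{i+1}\le qw_i$.

Let $\theta=q4^\beta\in(q,1)$. Equation (3) says that $\sum_{i\ge1}w_i\theta^{-i}=1/(1-\theta)$. Multiply the last display by $\theta^{-k}$ and sum over $k>j$:

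$$\frac1{1-\theta}\sum_{j\le l<m}\theta^{-l}y_l^2\le\frac1{1-\theta}\sum_{j<l<m}\theta^{-l}y_l^2+\Big(\frac1{1-\theta}+\frac q{\theta-q}\Big)\theta^{-m}\varepsilon^2.$$

All terms with $l>j$ cancel, which leaves $y_j^2\lesssim\theta^{j-m}\varepsilon^2$. By (13),

$$C\nu_j\|\Delta_jh\|\le y_j+\varepsilon\lesssim\theta^{-(m-j)/2}\varepsilon=(\nu_j/\nu_m)2^{-\beta(m-j)}\varepsilon.$$

This is the claim for $j\ge j_0$. For the coarsest block, since $\beta<\varsigma$,

$$\nu_{j_0}\|\Pi_{j_0}h\|\le\|T\Pi_{j_0}h\|\le\varepsilon+C\sum_{j_0\le l<m}\nu_l\|\Delta_lh\|\lesssim2^{-\beta m}\nu_m^{-1}\varepsilon.$$

*Severe case.* Let $x_k=\|\Pi_kh\|$. For $j_0\le k<m$, Assumption 2(i)(ii) gives $\nu_kx_k\le\varepsilon+C\sum_{k\le l<m}\nu_l\|\Delta_lh\|$. Therefore

$$x_k\le C\|\Delta_kh\|+\rho_k,\qquad\rho_k=\nu_k^{-1}\Big(\varepsilon+C\sum_{k<l<m}\nu_lx_{l+1}\Big).$$

It follows that $x_{k+1}^2=x_k^2+\|\Delta_kh\|^2\ge(1+C^{-2})(x_k-\rho_k)_+^2$. Hence $x_k\le2^{-\beta}x_{k+1}+\rho_k$.

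Let $\Phi_k$ be the larger of $\varepsilon/\nu_m$ and $\max_{k\le l\le m}2^{\beta(m-l)}x_l$. Assumption 2(i) gives $\Phi_m=\varepsilon/\nu_m$. By the definition of $\rho_k$,

$$2^{\beta(m-k)}\rho_k\le\pi_k\Phi_{k+1},\qquad\pi_k=(1+C2^\beta)\sum_{l>k}2^{\beta(l-k)}\nu_l/\nu_k.$$

Thus $\Phi_k\le(1+\pi_k)\Phi_{k+1}$. For $l>k$ we have $\nu_l/\nu_k\le\exp\{-\frac12(1-2^{-\varsigma})2^{l\varsigma}\}$, so $\sum_k\pi_k<\infty$ and $\Phi_{j_0}\lesssim\varepsilon/\nu_m$. The result follows from $\|\Delta_jh\|\le x_{j+1}$. ∎

From here on, write

$$\lambda=\frac{p+\beta}{p+\beta+d/2}\in(0,1).$$

This number is characterized by

$$2^{-mp-\beta(m-l)}\le2^{-l(p+d/2)}\iff l\le\lambda m,\tag{15}$$

with equality at $l=\lambda m$. If $2^m\asymp(n/\log n)^{1/(2(p+\varsigma))}$ in the mild case, or $2^m\asymp(\log n)^{1/\varsigma}$ in the severe case, then $r_n\asymp2^{-\lambda m(p-|\alpha|)}$.

**Proof of Theorem 3.1.** For the stated choices of $m$,

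$$\sqrt{(\log J)/n}\lesssim\nu_m2^{-mp},\qquad J\log J\lesssim\sqrt n,\qquad\eta_n\to0.$$

In the mild case these use $p+\varsigma>d$ and $\eta_n\asymp2^{-m(p-d/2)}$. In the severe case they use $\nu_m\ge an^{-1/4}$.

Let $\widetilde h$ be the estimator before clipping. We first show that

$$\max_{l<m}\max_{\psi\in\mathcal B_l}\frac{|\langle\psi,\widetilde h-h_0\rangle|}{\sigma(\psi)}=O_p(\nu_m2^{-mp}).\tag{16}$$

*Step 1: Series 2SLS.* In the severe case, and in the mild case with $p\ge d$, we have $\eta_n\sqrt{J/n}\lesssim\nu_m2^{-mp}$. Since $\xi=\bar\xi+\zeta(\Pi_mh_0)$, (16) follows from (10) and Lemma A.2(1)(2).

*Step 2: The iterated estimator.* Let $x_k=\widehat h^{(k)}-\Pi_mh_0$, and let $\zeta_k$ be $\zeta(\widehat h^{(k-1)})$ computed on fold $k$. Lemma A.2(2) applies to $\zeta_k$ conditionally on the earlier folds. On the event $\widehat\Lambda\widehat S=I$,

$$x_k=\widehat\Lambda\{(\widehat S-S)x_{k-1}+\bar\xi+\zeta_k\}.$$

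As $\|\widehat\Lambda\|=O_p(\nu_m^{-1})$, induction gives $\|\zeta_k\|=O_p(\sqrt{J/n})$ and $\|x_k\|=O_p(1)$ for $k\le s$.

Put $\Gamma=(\widehat S-S)\widehat\Lambda$, so that $\|\Gamma\|=O_p(\eta_n)$. Unrolling the recursion gives

$$x_s=\sum_{k=1}^s\widehat\Lambda\Gamma^{s-k}(\bar\xi+\zeta_k)+\widehat\Lambda\Gamma^{s-1}(\widehat S-S)x_0.$$

The row vectors $\psi'\widehat\Lambda\Gamma^{s-k}/\sigma(\psi)$ depend only on fold $0$. Their norms are $O_p(\eta_n^{s-k})$, uniformly in $\psi$. By Lemma A.2(1)(2), the sum therefore contributes $O_p(\nu_m2^{-mp})$ to (16).

The last term contributes $O_p(\eta_n^{s-1}\sqrt{J(\log J)/n})$. This is also $O_p(\nu_m2^{-mp})$, because $(s-1)(p-d/2)\ge d/2$.

*Step 3: Clipping.* The true coefficients lie in the clipping intervals, so clipping does not increase any coefficient error. By (16) and Lemma A.2(1), the level-$l$ errors of $\check h$ are $O_p(2^{-mp-\beta(m-l)})$, uniformly over $l<m$. At every level they are also at most $2L2^{-l(p+d/2)}$. By (7) and (15),

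$$\|\partial^\alpha(\check h-h_0)\|_\infty\le O_p(1)\sum_{l\le\lambda m}2^{l(|\alpha|+d/2)-mp-\beta(m-l)}+O(1)\sum_{l>\lambda m}2^{-l(p-|\alpha|)}=O_p\big(2^{-\lambda m(p-|\alpha|)}\big).$$

This is $O_p(r_n)$. ∎

### B.3 Proofs for Sections 3.2 and 3.3

**Proof of Theorem 3.2.** Let $f^*$ be the density of Lemma A.1 with all chains. It has the stated properties.

*Result (1).* In the mild case take $2^m\asymp(n/\log n)^{1/(2(p+\varsigma))}$. In the severe case take the smallest $m$ with $2^{m\varsigma}\ge\log n$. Let $j=\lfloor\lambda m\rfloor$, which lies in $[j_1,m)$ for large $n$. For a small $\delta>0$ and the $N_j$ chains that start at level $j$, put

$$h_\omega=\delta2^{-mp}g_{\omega,m}.$$

The head coefficient of $h_\omega$ is $\delta2^{-mp-\beta(m-j)}$. By (15), it is at most $\delta2^{-j(p+d/2)}$ and of the same order. At a level $l\in(j,m)$, the coefficients are at most $\sqrt2\,\delta2^{-mp-ld/2}$ in modulus. Hence $h_\omega\in B_\infty(p,\sqrt2\,\delta)$, and $\mathbb P_{h_\omega}\in\mathcal P_C(f^*)$ for small $\delta$.

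For $\omega\ne\omega'$, the function $h_{\omega'}$ is orthogonal to the head of $\omega$. So (8) gives

$$\|\partial^\alpha(h_\omega-h_{\omega'})\|_\infty\gtrsim\delta2^{-j(p-|\alpha|)}\asymp\delta r_n.$$

By (9) and Lemma A.1(3), $\mathrm{KL}(\mathbb P_{h_\omega}^n,\mathbb P_0^n)\lesssim\delta^2n\nu_m^24^{-mp}$. In the mild case this is $O(\delta^2\log n)$, while $\log N_j\asymp\log n$. In the severe case it tends to zero, while $N_j\to\infty$.

By Fano's inequality, any rule for identifying $\omega$ has maximal error probability at least

$$1-\frac{\max_\omega\mathrm{KL}(\mathbb P_{h_\omega}^n,\mathbb P_0^n)+\log2}{\log N_j}.$$

This exceeds $\frac12$ for small $\delta$ and large $n$. An estimator whose error is less than half the separation identifies $\omega$, so Result (1) follows.

*Result (2).* The preceding argument is unchanged if a common element of $B_\infty(p,\sqrt2\,\delta)\cap V_j$ is added to every $h_\omega$.

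Set $h^{[0]}=0$ and $n_0=3$. Given a finite wavelet sum $h^{[k-1]}\in B_\infty(p,\sqrt2\,\delta)$, choose $n_k>n_{k-1}$ so large that the associated level $j$ has two properties:

- $h^{[k-1]}\in V_j$;
- every $g\in B_\infty(p,L)$ orthogonal to $V_j$ has $\|g\|\le1/n_{k-1}$ and $\|\partial^\alpha g\|_\infty\le r_{n_{k-1}}/k$.

Then choose $\omega$ so that, under $h^{[k]}=h^{[k-1]}+h_\omega$, the error of $\widehat g_{n_k}$ is at least $cr_{n_k}$ with probability at least $\frac12$.

The increments occupy disjoint sets of levels, so $h_0=\lim_kh^{[k]}$ belongs to $B_\infty(p,\sqrt2\,\delta)$. Moreover $\|h_0-h^{[k]}\|\le1/n_k$ and $\|\partial^\alpha(h_0-h^{[k]})\|_\infty=o(r_{n_k})$. By (9) and Pinsker's inequality, the total variation distance between the $n_k$-sample laws under $h_0$ and $h^{[k]}$ tends to zero. Result (2) follows after halving $c$. ∎

**Proof of Theorem 3.3.** Take $\mathbb P=\mathbb P_{h_0}$, where $\delta$ is small and

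$$h_0=\delta\sum_{l>j_1}2^{-lp}e_{(l-1,1),l}\in B_\infty(p,\sqrt2\,\delta).$$

For $m>j_1$, let $\psi$ be the head of the chain $\omega=(m-1,1)$. The operator $T^*T=D(I-\Theta)D$ preserves $\mathcal H_\omega$, and $\mathcal H_\omega\cap V_m$ is spanned by $\psi$. Since $TV_m\subset B_K$, it follows that $\psi$ is an eigenvector of $S'S$ with eigenvalue

$$\|T\psi\|^2=C^2\nu_{m-1}^2R_m/R_{m-1}\asymp\nu_m^2.$$

Thus $\sigma(\psi)\asymp\nu_m^{-1}$.

The component of $h_0-\Pi_mh_0$ in $\mathcal H_\omega$ is $\delta2^{-mp}e_{\omega,m}$. Also $\langle T\psi,Te_{\omega,m}\rangle=-C^2\nu_{m-1}\nu_mt_{m-1}t_m/R_{m-1}$. With $\mu=\ell_\psi'\bar\xi$, we get

$$\sigma(\psi)\mu=\frac{\langle T\psi,T(h_0-\Pi_mh_0)\rangle}{\|T\psi\|^2}=-\delta2^{-mp-\beta}\frac{t_m^2}{R_m}.$$

So $|\mu|\asymp\nu_m2^{-mp}$. The growth condition says that $\eta_n\sqrt J\to0$, and (10) becomes

$$\langle\psi,\widehat h_m-h_0\rangle=\sigma(\psi)\big\{\mu+n^{-1/2}Z_n+o_p(|\mu|+n^{-1/2})\big\},\qquad Z_n=\sqrt n\,\ell_\psi'(\xi-\bar\xi).$$

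The variable $Z_n$ has mean zero and bounded variance. Given all the $(X_i,W_i)$, it is Gaussian with variance $\frac14\bar\sigma^2\ell_\psi'\widehat G\ell_\psi$, which converges in probability to $\frac14\bar\sigma^2$.

When $\sqrt n|\mu|$ exceeds a large constant, apply Chebyshev's inequality. Otherwise, use the bound on the conditional Gaussian density. In either case, for a small fixed $c'>0$ and large $n$,

$$\mathbb P\big(|\mu+n^{-1/2}Z_n|\ge c'(|\mu|+n^{-1/2})\big)\ge\tfrac34.$$

Finally, (8) gives $\|\widehat h_m-h_0\|_\infty\gtrsim\sqrt J\,|\langle\psi,\widehat h_m-h_0\rangle|$. ∎

### B.4 Proofs for Section 4

**Proof of Theorem 4.1.** *Result (1).* Use the density of Lemma A.1 with the single chain $\omega=(j_1,1)$.

We first verify (6). Let $h$ be orthogonal to $V_m$. Since $TV_m\subset B_K$, the function $TQ_Jh$ is the orthogonal projection of $Th$ onto $TV_m$. So (5) gives $\|Q_Jh\|\le C\|h\|$.

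Also, $Q_Jh$ minimizes $\min_{x\in\mathbb R}\|Dh-Dg-xv_\omega\|$ over $g\in V_m$. As $Dh$ is orthogonal to $V_m$, the minimizer has $Dg=-x\Pi_mv_\omega$. Thus $Q_Jh$ is zero if $m\le j_1$, and is a multiple of $g_{\omega,m}$ otherwise.

The head of $\omega$ is fixed and its other vectors are flat, so $\|g_{\omega,m}\|_\infty\lesssim1\lesssim\|g_{\omega,m}\|$. Hence $\|Q_Jh\|_\infty\lesssim\|Q_Jh\|\le C\|h\|_\infty$, which is (6) for large $A'$.

Now take $2^m\asymp n^{1/(2(p+\varsigma))}$ in the mild case, and the smallest $m$ with $2^{m\varsigma}\ge\log n$ in the severe case. Let

$$h_\pm=\delta\big(e_{\omega,j_1}\pm2^{-mp}g_{\omega,m}\big).$$

For small $\delta$, both laws $\mathbb P_{h_\pm}$ belong to $\mathcal P_C^\infty$. The squared Sobolev norms $\sum_l4^{lp}\|\Delta_lh_\pm\|^2$ are also $O(\delta^2)$. The two values of the functional differ by

$$\|h_+\|^2-\|h_-\|^2=4\delta^22^{-mp-\beta(m-j_1)}\asymp\delta^2r_n^*.$$

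By (9) and Lemma A.1(3), the divergence between the two $n$-sample laws is $O(\delta^2n\nu_m^24^{-mp})=O(\delta^2)$. For small $\delta$, their total variation distance is at most $\frac12$. Le Cam's two-point bound gives the result.

*Result (2).* Expanding the square,

$$\|\widehat h_m\|^2-\|h_0\|^2=2\langle\Pi_mh_0,\widehat h_m-h_0\rangle+\|\widehat h_m-\Pi_mh_0\|^2-\|h_0-\Pi_mh_0\|^2.$$

Since $p>\beta$ and $\|\Delta_lh_0\|\lesssim2^{-lp}$, Lemma A.2(1) gives $\sigma(\Pi_mh_0)\lesssim\nu_m^{-1}2^{-\beta m}$. In both regimes $\eta_n\sqrt J\to0$ and $n^{-1/2}\lesssim\nu_m2^{-mp}$. By (10) and Lemma A.2(2), the linear term is $O_p(2^{-m(p+\beta)})$.

By Lemma A.2(3), the other two terms are $O_p(4^{-mp}+\nu_m^{-2}J/n)$. This is $O_p(2^{-m(2p-d)})$ in the mild case and $O_p(4^{-mp})$ in the severe case. Under the stated conditions on $p$, all three terms are $O_p(2^{-m(p+\beta)})=O_p(r_n^*)$. ∎
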